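# A Short Proof of Strong Convergence of a Hybrid Scheme for Nonexpansive Mappings, Generalized Mixed Equilibrium Problems, and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu (2011) proved strong convergence of a shrinking projection scheme for infinitely many nonexpansive mappings, two generalized mixed equilibrium problems, and a variational inequality in a real Hilbert space. We give a short, self-contained proof of this theorem. As in the original, the problems have a common solution, the bifunctions satisfy the usual conditions (A1)–(A4), the operators are inverse-strongly monotone, the step sizes lie in compact subintervals of their admissible ranges, and the anchor weights tend to zero. The convergence proof uses no weak topology and no property of resolvents beyond their defining inequality. The original coercivity or boundedness hypothesis is not needed.

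## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex. A mapping $T:K\to K$ is *nonexpansive* if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ denotes its fixed point set. For $\alpha>0$, a mapping $A:K\to H$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in K. \tag{1.1}$$

By the Cauchy–Schwarz inequality, such a mapping is $(1/\alpha)$-Lipschitz.

Given $G:K\times K\to\mathbb R$ and a proper function $\varphi:K\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $p\in K$ with

$$G(p,y)+\varphi(y)+\langle Ap,y-p\rangle\ge\varphi(p),\qquad y\in K. \tag{1.2}$$

Its solution set is $\mathrm{GMEP}(G,A,\varphi)$. The case $G=0$, $\varphi=0$ is the *variational inequality*, with solution set $\mathrm{VI}(K,A)$.

Martinez-Yanes and Xu [1] combined Halpern's iteration with a hybrid projection step. Takahashi, Takeuchi, and Kubota [2] introduced the shrinking projection method, which projects a fixed anchor onto a decreasing sequence of convex sets. Kumam [3] added an equilibrium problem and a variational inequality to that method. Building on these works, Shehu [4, Theorem 3.1] proved strong convergence of the scheme (3.1) below.

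The proof in [4] takes about forty numbered displays. It treats the three inner steps of the scheme separately, and each in two stages: first a difference of operator values tends to zero, and then firm nonexpansiveness shows that the displacement does too. It quotes a lemma on resolvents, and it refers to Iiduka and Takahashi [5] to show that the limit solves the variational inequality. The two-stage argument also occurs in Hieu's analysis of a related scheme [6]. Uba's recent shrinking projection theorem [7] concerns a different scheme, with implicit steps, and also relies on resolvent lemmas.

General theory offers another route. One represents the equilibrium problems by maximal monotone operators [8] and uses the averagedness of forward–backward mappings [9]. One then composes strongly nonexpansive sequences [10] and adapts an abstract shrinking projection theorem [11, 12]. This shortens the calculation by moving the work into the cited results.

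Our proof needs neither the two-stage argument nor this theory. The pairs (point, vector) that satisfy an inequality of the form (1.2) make up a closed set obeying one monotonicity inequality. These two facts give a single lemma that covers all three inner steps. The theorem then follows by squeezing the chain

$$\|T_iw_n-p\|\le\|w_n-p\|\le\|u_n-p\|\le\|z_n-p\|\le\|x_n-p\|,$$

whose two ends have the same limit. Apart from the elementary properties of the metric projection, everything used in the convergence proof is proved here.

The individual devices are known, and our contribution is the reduction of the theorem to them. Lemma 2.1 is Minty's argument [13], as adapted to bifunctions by Blum and Oettli [14]; the set in that lemma is, up to sign, the graph of an operator of the kind studied in [8]. Inequality (2.7) is the standard forward–backward estimate (compare [9, 15]). The squeeze is the idea behind the strong nonexpansiveness of Bruck and Reich [16]. The Cauchy argument for the projections is standard and appears in [4], and working with the limit as a point of all the shrinking sets follows Kimura and Takahashi [12].

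## 2. Preliminaries

If $C\subset H$ is nonempty, closed, and convex, the nearest point $P_Cv$ of $C$ to $v$ is the unique point of $C$ satisfying

$$\langle v-P_Cv,\,y-P_Cv\rangle\le0,\qquad y\in C. \tag{2.1}$$

Expanding the square gives

$$\|y-P_Cv\|^2\le\|y-v\|^2-\|P_Cv-v\|^2,\qquad y\in C. \tag{2.2}$$

In this section $\varphi:K\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, $E=\{y\in K:\varphi(y)<\infty\}$, and $G:K\times K\to\mathbb R$ satisfies the following for all $x,y,z\in K$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Let $\Gamma$ be the set of pairs $(u,g)\in K\times H$ such that

$$G(u,y)+\varphi(y)+\langle g,y-u\rangle\ge\varphi(u),\qquad y\in E. \tag{2.3}$$

This forces $u\in E$. For $r>0$ and $v\in H$, the *resolvent* $T_r^{(G,\varphi)}(v)$ is by definition the point $u$ with $(u,(u-v)/r)\in\Gamma$. Its existence and uniqueness are classical and serve only to define the scheme; we prove them in Proposition 3.3 for completeness. Directly from the definitions, for $p,x\in K$,

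$$\begin{aligned}
p\in\mathrm{GMEP}(G,A,\varphi)&\iff(p,Ap)\in\Gamma,\\
u=T_r^{(G,\varphi)}(x-rAx)&\iff\Big(u,\;Ax+\frac{u-x}{r}\Big)\in\Gamma.
\end{aligned} \tag{2.4}$$

By (2.1), $T_r^{(0,0)}=P_K$, so a projection step is a special case of a resolvent step.

**Lemma 2.1.** *The set $\Gamma$ is norm closed in $H\times H$, and*

$$\langle g-g',u'-u\rangle\ge0\quad\text{for all }(u,g),(u',g')\in\Gamma. \tag{2.5}$$

*Proof.* For (2.5), add (2.3) for $(u,g)$ at $y=u'$ to (2.3) for $(u',g')$ at $y=u$, and use (A2).

For closedness, it suffices to show that on $K\times H$ condition (2.3) is equivalent to

$$G(y,u)+\varphi(u)\le\varphi(y)+\langle g,y-u\rangle,\qquad y\in E, \tag{2.6}$$

because here the left side is lower semicontinuous in $(u,g)$ and the right side is continuous. By (A2), (2.3) implies (2.6).

Conversely, assume (2.6), so that $u\in E$. Fix $y\in E$, and put $\delta=\varphi(y)-\varphi(u)+\langle g,y-u\rangle$ and $y_t=ty+(1-t)u\in E$ for $0<t<1$. By (2.6) at $y_t$ and the convexity of $\varphi$, we have $G(y_t,u)\le t\delta$. Hence, by (A1) and (A4),

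$$0=G(y_t,y_t)\le t\,G(y_t,y)+(1-t)t\delta.$$

Divide by $t$ and let $t\downarrow0$. By (A3), $G(u,y)+\delta\ge0$, which is (2.3). □

**Lemma 2.2.** *Let $A:K\to H$ be $\alpha$-inverse-strongly monotone and let $p\in\mathrm{GMEP}(G,A,\varphi)$.*

(1) *If $x\in K$, $r>0$, and $u=T_r^{(G,\varphi)}(x-rAx)$, then*

$$\|u-p\|^2+\Big(1-\frac r{2\alpha}\Big)\|x-u\|^2\le\|x-p\|^2. \tag{2.7}$$

(2) *Let $v_n\in K$ and $v_n'=T_{r_n}^{(G,\varphi)}(v_n-r_nAv_n)$, where $0<a\le r_n\le b<2\alpha$. If $v_n\to q$ and $\|v_n'-p\|\to\|q-p\|$, then $v_n'\to q$ and $q\in\mathrm{GMEP}(G,A,\varphi)$.*

*Proof.* (1) Put $e=Ax-Ap$. Apply (2.5) to the two pairs in (2.4), and then use (1.1):

$$\frac1r\langle x-u,u-p\rangle\ge\langle e,u-p\rangle\ge\alpha\|e\|^2-\|e\|\,\|x-u\|\ge-\frac{\|x-u\|^2}{4\alpha}.$$

Insert this in $\|x-p\|^2=\|x-u\|^2+2\langle x-u,u-p\rangle+\|u-p\|^2$.

(2) By (2.7),

$$\Big(1-\frac b{2\alpha}\Big)\|v_n-v_n'\|^2\le\|v_n-p\|^2-\|v_n'-p\|^2\longrightarrow0,$$

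so $v_n'\to q$. Since $A$ is continuous and $r_n\ge a$, the pairs $\big(v_n',\,Av_n+(v_n'-v_n)/r_n\big)\in\Gamma$ converge to $(q,Aq)$. As $\Gamma$ is closed, $(q,Aq)\in\Gamma$. □

## 3. Main Results

The following is Theorem 3.1 of [4], without its additional hypothesis that either a coercivity condition (B1) holds or $K$ is bounded (B2).

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For $m=1,2$, let $F_m:K\times K\to\mathbb R$ satisfy (A1)–(A4), and let $\varphi_m:K\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Let $A,B,D:K\to H$ be inverse-strongly monotone with constants $\alpha,\beta,\gamma$, respectively, and let $T_1,T_2,\ldots:K\to K$ be nonexpansive. Suppose that*

$$\Omega:=\bigcap_{i=1}^\infty\operatorname{Fix}(T_i)\cap\mathrm{GMEP}(F_1,A,\varphi_1)\cap\mathrm{GMEP}(F_2,B,\varphi_2)\cap\mathrm{VI}(K,D)\ne\emptyset.$$

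*Take $x_0\in K$, $C_{1,i}=C_1=K$, and $x_1=P_{C_1}x_0$. For $n,i\ge1$, define*

$$\begin{aligned}
z_n&=T_{r_n}^{(F_1,\varphi_1)}(x_n-r_nAx_n),\\
u_n&=T_{\lambda_n}^{(F_2,\varphi_2)}(z_n-\lambda_nBz_n),\\
w_n&=P_K(u_n-s_nDu_n),\\
y_{n,i}&=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
C_{n+1,i}&=\big\{z\in C_{n,i}:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle x_n-x_0,z\rangle\big)\big\},\\
C_{n+1}&=\bigcap_{i=1}^\infty C_{n+1,i},\qquad x_{n+1}=P_{C_{n+1}}x_0,
\end{aligned} \tag{3.1}$$

*where $\alpha_{n,i}\in(0,1)$ and*

- (i) $0<a\le r_n\le b<2\alpha$,
- (ii) $0<c\le\lambda_n\le f<2\beta$,
- (iii) $\lim_{n\to\infty}\alpha_{n,i}=0$ *for each $i$*,
- (iv) $0<h\le s_n\le j<2\gamma$.

*Then $\{x_n\}$ converges strongly to $P_\Omega x_0$, the unique nearest point of $\Omega$ to $x_0$.*

*Proof.* Lemma 2.2 applies to each of the first three lines of (3.1), the third with $G=0$ and $\varphi=0$. So for every $p\in\Omega$,

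$$\|T_iw_n-p\|\le\|w_n-p\|\le\|u_n-p\|\le\|z_n-p\|\le\|x_n-p\|. \tag{3.2}$$

By (3.2) and the convexity of $\|\cdot\|^2$,

$$\begin{aligned}
\|y_{n,i}-p\|^2&\le\alpha_{n,i}\|x_0-p\|^2+(1-\alpha_{n,i})\|x_n-p\|^2\\
&=\|x_n-p\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle x_n-x_0,p\rangle-\|x_n\|^2\big).
\end{aligned}$$

Thus $p$ satisfies the inequality defining $C_{n+1,i}$. That inequality is affine in $z$ once $\|z\|^2$ is cancelled. By induction, the decreasing sets $C_n$ are closed and convex and contain $\Omega$, so every $x_n$ is defined.

By (2.2),

$$\|y-x_n\|^2\le\|y-x_0\|^2-\|x_n-x_0\|^2,\qquad y\in C_n. \tag{3.3}$$

Taking $y\in\Omega$ shows that $\|x_n-x_0\|$ is bounded. Taking $y=x_k$ with $k\ge n$ shows that it is nondecreasing, and then that $\{x_n\}$ is Cauchy. The limit $q$ of $\{x_n\}$ lies in every $C_n$, and (3.3) gives

$$\|p-q\|^2+\|q-x_0\|^2\le\|p-x_0\|^2,\qquad p\in\Omega.$$

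It therefore remains only to prove that $q\in\Omega$.

Fix $i$ and $p\in\Omega$. Put $z=q$ in the inequality defining $C_{n+1,i}$. By (iii), $y_{n,i}\to q$, and hence

$$T_iw_n=\frac{y_{n,i}-\alpha_{n,i}x_0}{1-\alpha_{n,i}}\longrightarrow q.$$

Both ends of (3.2) now tend to $\|q-p\|$, so every term does. Starting from $x_n\to q$, three successive applications of Lemma 2.2(2) give

$$\begin{aligned}
z_n&\to q, & q&\in\mathrm{GMEP}(F_1,A,\varphi_1),\\
u_n&\to q, & q&\in\mathrm{GMEP}(F_2,B,\varphi_2),\\
w_n&\to q, & q&\in\mathrm{VI}(K,D).
\end{aligned}$$

Finally, $T_iq=\lim_nT_iw_n=q$. Since $i$ was arbitrary, $q\in\Omega$. □

*Remark 3.2.* Condition (iii) can be weakened to $\liminf_n\alpha_{n,i}=0$ for each $i$. It is used only after $i$ has been fixed, and at that point one may pass to a subsequence. The proof also uses only that $T_i$ is continuous and that $\|T_ix-p\|\le\|x-p\|$ for $x\in K$ and $p\in\operatorname{Fix}(T_i)$. It therefore covers continuous quasi-nonexpansive mappings; the uniformly continuous case is stated in [4, Remark 4.4].

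The convergence proof is now complete, and it applies to any sequences satisfying the inequalities that define (3.1). That the resolvents exist is a classical fact (compare [14, 17]), which [4] quotes under (B1) or (B2). We include the usual argument to confirm that neither condition is needed, even when $\varphi$ takes the value $+\infty$.

**Proposition 3.3.** *Let $G$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex, and lower semicontinuous. For all $v\in H$ and $r>0$, exactly one $u\in K$ satisfies $(u,(u-v)/r)\in\Gamma$.*

*Proof.* Uniqueness follows from (2.5). By (2.6), existence amounts to finding $u\in K$ with

$$\psi_y(u):=G(y,u)+\varphi(u)-\varphi(y)+\tfrac1r\langle u-v,u-y\rangle\le0\quad\text{for all }y\in E.$$

Each $\psi_y$ is convex and lower semicontinuous. It is also coercive, because $G(y,\cdot)+\varphi$ has a continuous affine minorant. The sets $\{\psi_y\le0\}$ are therefore weakly compact, and it suffices to show that any finitely many of them meet.

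Let $y_1,\dots,y_N\in E$ have convex hull $\Delta$. Since $\Delta$ is compact, the convex set

$$S=\{\xi\in\mathbb R^N:\text{for some }u\in\Delta,\ \xi_k\ge\psi_{y_k}(u)\text{ for all }k\}$$

is closed. Suppose $0\notin S$. Strict separation, together with $S+\mathbb R_+^N\subset S$, gives weights $\mu_k\ge0$ with sum $1$ such that $\sum_k\mu_k\psi_{y_k}>0$ on $\Delta$. But at $u=\sum_k\mu_ky_k$ the inner product terms sum to zero, and convexity and (A2) give

$$\sum_k\mu_k\psi_{y_k}(u)\le\sum_{k,l}\mu_k\mu_l\,G(y_k,y_l)\le0.$$

This contradiction shows that $0\in S$, as required. □

## 4. Applications

We recover two of the applications in [4]. The first concerns complementarity problems.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, suppose that $K$ is a cone. Then the conclusion holds with $\mathrm{VI}(K,D)$ replaced by*

$$\{u\in K:\langle Du,u\rangle=0\text{ and }\langle Du,y\rangle\ge0\text{ for all }y\in K\}.$$

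*Proof.* This set is contained in $\mathrm{VI}(K,D)$. For the reverse inclusion, test $\langle Du,y-u\rangle\ge0$ at $y=0$ and $y=2u$ to get $\langle Du,u\rangle=0$. The remaining condition follows. □

The second concerns simultaneous convex minimization, where the step sizes need no upper bound.

**Theorem 4.2.** *Let $h_1,h_2:K\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, with a nonempty set $\Omega$ of common minimizers. In (3.1), take $F_m=0$, $\varphi_m=h_m$, $A=B=D=0$, $T_i=I$, $s_n=1$, and $\alpha_{n,i}=\alpha_n\in(0,1)$. If $\inf_nr_n>0$, $\inf_n\lambda_n>0$, and $\alpha_n\to0$, then $x_n\to P_\Omega x_0$.*

*Proof.* Here $\mathrm{GMEP}(0,0,h_m)$ is the set of minimizers of $h_m$, and $\mathrm{VI}(K,0)=K$. The zero mapping satisfies (1.1) for every $\alpha>0$. Letting $\alpha\to\infty$ gives (2.7) with coefficient $1$ for every $r>0$. Lemma 2.2(2) then holds without the bound $r_n\le b$, and the proof of Theorem 3.1 applies unchanged. □
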